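\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sel}{\operatorname{sel}}

\begin{document}

\title{Low-Rank plus Sparse Decomposition of Covariance Matrices: an Approximation Scheme for Every Fixed Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the global optimization problem of writing a symmetric $n$-by-$n$ rational matrix as a positive semidefinite matrix of rank at most $k$ plus a remainder that is as sparse as possible. We give a randomized algorithm that minimizes the number of nonzero entries of the remainder, or its entrywise $1$-norm, within a factor $1+\varepsilon$ on every input. Its running time is $2^{\mathrm{poly}(k/\varepsilon)}n^{O(k^2)}$ times a polynomial in the bit size of the entries. Up to an exponentially small additive error, the guarantee extends to all nonnegative rational powers of the absolute value, to indefinite factorizations, and to closed semialgebraic constraints of bounded complexity on each row of the factor. For monotone semialgebraic losses of polynomial growth, such as the Huber loss, it holds in quasi-polynomial time. For the $1$-norm, a running time polynomial in $n$ and $1/\varepsilon$ is impossible already in rank one, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
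\end{abstract}

\section{Introduction}

We present an approximation scheme for splitting a symmetric matrix $\Sigma$ into a positive semidefinite part $L=MM^T$, where $M\in\R^{n\times k}$ and $k$ is fixed, and a sparse part $S$. The scheme expresses all the rows of $M$ as functions of a few real parameters, and then optimizes these parameters globally.

The question comes from factor models of asset returns. There $L$ collects the effect of $k$ economic factors, and $S$ lists the dependencies that the factors leave unexplained. Baes, Herrera, Neufeld, and Ruyssen \cite{BHNR} stress two requirements: the user should be able to prescribe $k$, and $L$ should be positive semidefinite even when the estimate $\Sigma$ is not. This leads to the problem
\begin{equation}\label{eq:psd}
\min_{M\in\R^{n\times k}}\ \sum_{i,j=1}^n\big|[MM^T-\Sigma]_{i,j}\big|^q .
\end{equation}
For $q=0$, with the convention $|0|^0:=0$, the objective counts the nonzero entries of $S$. The authors of \cite{BHNR} take $q=1$, smooth the absolute value, and represent $M$ by a neural network. Assuming that the iterates stay bounded, they estimate how fast gradient descent finds an almost stationary point. Their result does not compare the value found with the minimum. We ask whether an efficient method can come close to that minimum.

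The known recovery guarantees need a model for the input. Principal Component Pursuit \cite{CLMW,CSPW} and factorized gradient methods \cite{Yi} recover $L$ when it is incoherent and the support of $S$ is well spread. For the factorized $1$-norm objective, Gong, Lai, and Ma \cite{GLM} show that the true factors are local minima at the exact rank, under incoherence and a random support. Cai, Lai, and Li \cite{CLL} prove that the subgradient method reaches a global minimum when $k=1$ and $\Sigma=uu^T$ has no zero entry.

Guarantees for arbitrary inputs have been obtained for the rectangular problem
\begin{equation}\label{eq:rect}
\min_{X\in\R^{n_1\times k},\,Y\in\R^{n_2\times k}}\ \sum_{i,j}\big|[XY^T-C]_{i,j}\big|^q ,
\end{equation}
which is NP-hard for $k=1$ and $q\in\{0,1\}$ \cite{GV}. After the approximation algorithms of \cite{SWZ17,Chi}, Ban et al.\ \cite{Ban} reached a factor $1+\varepsilon$ in time $n^{\mathrm{poly}(k/\varepsilon)}$ for $0<q<2$ and polynomially bounded integer entries. Mahankali and Woodruff \cite{MW} removed $\varepsilon$ from the exponent of $n$, at the price of an additive error proportional to the norm of $C$. Cohen-Addad et al.\ \cite{CA} treated $q=0$, with an exponent of $n$ that depends on both $k$ and $\varepsilon$. For losses that are not powers, the algorithms of \cite{SWZ19,WY} increase the rank and lose a factor that grows with $k$.

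These schemes do not solve \eqref{eq:psd}. Symmetrizing a solution of \eqref{eq:rect} can double its rank and need not make it positive semidefinite. Moreover, once $Y$ is fixed in \eqref{eq:rect}, the rows of $X$ can be chosen independently, whereas any two rows of $M$ interact in \eqref{eq:psd}. Such interactions are understood when each row ranges over a fixed finite set, as in correlation clustering with a fixed number of clusters \cite{GG,KS}. Here the rows are real vectors of unknown and possibly very different sizes. To our knowledge, no approximation scheme for \eqref{eq:psd} with $q=0$ or $q=1$ was available.

Our main new step confines each row to a trust region, in such a way that the interaction of rows $i$ and $j$ is bounded by a product of two known weights. This turns a multiplicative approximation into an additive one. The other ingredients have earlier sources. The choice of columns by a weighted determinant is that of Chierichetti et al.\ \cite{Chi}. The replacement of variables block by block goes back to Goldreich, Goldwasser, and Ron \cite{GGR}, and constraint problems dominated by product weights appear in \cite{FKKV}. Reducing a matrix problem to a polynomial system in few unknowns is a technique used in \cite{AGKM,RSW,CA}.

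In Section~\ref{sec:main}, we formulate a constrained problem that contains both \eqref{eq:psd} and \eqref{eq:rect}, outline the algorithm, and state its guarantee in Theorem~\ref{thm:main}. In Section~\ref{sec:appl}, we apply the theorem to covariance matrices and to related problems, and we prove a hardness result. Section~\ref{sec:proof} contains the proof of Theorem~\ref{thm:main}.

\section{Constrained low-rank fitting and its approximation scheme}\label{sec:main}

Write $[n]:=\{1,\dots,n\}$, and let $\mathbb S^n$ denote the space of real symmetric $n$-by-$n$ matrices. An instance consists of $\Sigma\in\mathbb S^n$, of a bilinear form $B(x,y):=x^TJy$ with $J\in\mathbb S^k$, and of nonempty closed sets $K_1,\dots,K_n\subset\R^k$. Each $K_i$ is given as a Boolean combination of at most $\kappa$ polynomial inequalities of degree at most $\kappa$, where $\kappa\ge2$. All entries and coefficients are rational numbers with at most $\tau$ bits.

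A matrix $M\in\R^{n\times k}$ is \emph{feasible} if its rows satisfy $m_i\in K_i$ for every $i$. We set
\begin{equation}\label{eq:phi}
\varphi(M):=\sum_{i,j=1}^n\mu\big(B(m_i,m_j)-\Sigma_{i,j}\big),\qquad
\varphi^*:=\inf_{M\text{ feasible}}\varphi(M).
\end{equation}
We call the loss $\mu:\R\to[0,\infty)$ \emph{admissible} if it is even, nondecreasing on $[0,\infty)$, and zero at zero, if its graph is a semialgebraic set defined over $\mathbb Q$, and if there is an integer $p\ge1$ such that
\begin{equation}\label{eq:growth}
\mu(at)\le a^p\mu(t)\qquad\text{for all }a\ge1,\ t\in\R.
\end{equation}
The \emph{powers} $\mu(t)=|t|^q$, with $q\ge0$ rational, are admissible. We put
\[
h:=\begin{cases}k&\text{if $\mu$ is a power,}\\ k\lceil\log_2(4n)\rceil&\text{otherwise.}\end{cases}
\]

The algorithm guesses a value $V>\varphi^*$ and divides $\mu$ by $V$. Its first group of parameters is a \emph{frame} $\theta=(v_l,\omega_l)_{l\in H}$, where $H\subset[n]$ has between $1$ and $h$ elements, $v_l\in\R^k$, and $\omega_l>0$. The vector $v_l$ is a guess for row $l$ of a good solution, and $1/\omega_l$ is a guess for the cost of that row. A frame defines the functions
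\begin{align}
N(x)&:=\sum_{l\in H}\omega_l\,\mu\big(B(x,v_l)\big),\nonumber\\
P(y)&:=\min\big\{t\ge0:\ \mu(B(x,y))\le tN(x)\text{ for all }x\in\R^k\big\},\nonumber\\
A_i(x)&:=\frac1n+P(x)+\sum_{l\in H}\omega_l\,\mu\big(B(x,v_l)-\Sigma_{i,l}\big),\label{eq:A}
\end{align}
with $\min\emptyset:=\infty$. The trust region of row $i$ will be a sublevel set of $A_i$ in $K_i$.

Approximately minimizing each $A_i$ gives a rough solution. Its rounded costs form the \emph{profile} of the frame, and the profile determines a sampling distribution on $[n]$. The second group of parameters, denoted by $y$, contains guesses for a few sampled rows. Given $(\theta,y)$, each row of a matrix $M(\theta,y)$ is selected separately in its trust region. The precise definitions are in Section~\ref{sec:proof}, and the scheme reads as follows.
\begin{equation}\label{eq:scheme}
\begin{array}{l}
\text{For $V$ in an increasing geometric sequence:}\\
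\quad\text{For every set $H$ and every profile of a frame on $H$:}\\
\quad\quad\text{Sample indices and pairs of indices}\\
\quad\quad\text{Minimize the sampled objective over $(\theta,y)$, with $\theta$ of this profile}\\
\quad\quad\text{Return $M(\theta,y)$ if its cost is not much larger than $V$.}
\end{array}
\end{equation}

\begin{thm}\label{thm:main}
Fix an admissible loss $\mu$. There is a randomized algorithm which, for every instance and every $\varepsilon\in(0,1]$, returns with probability at least $3/4$ a feasible matrix $M$ with real algebraic entries such that
\begin{equation}\label{eq:guarantee}
\varphi(M)\le(1+\varepsilon)\varphi^*+2^{-\tau}.
\end{equation}
It uses at most
\begin{equation}\label{eq:time}
2^{(h\kappa/\varepsilon)^{O(1)}}\,n^{O(hk)}\,\tau^{O(1)}
\end{equation}
bit operations, where the implied constants depend only on $\mu$.
\end{thm}

\begin{rem}[Running time]
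For a power, \eqref{eq:time} equals $2^{(k\kappa/\varepsilon)^{O(1)}}n^{O(k^2)}\tau^{O(1)}$, so the exponent of $n$ does not depend on $\varepsilon$. For any other admissible loss, the bound is quasi-polynomial in $n$ when $k,\kappa,\varepsilon$ are fixed. We do not know whether polynomial time is possible for all these losses. The constants are very large, and we make no claim about practical performance.
\end{rem}

\begin{rem}[The additive term]\label{rem:additive}
Since $\tau$ is only an upper bound on the bit size, it can be increased at polynomial cost. Some additive term is needed in general, because $\varphi^*$ may be zero without being attained. For $\mu(t)=|t|^0$ the objective is an integer. Taking $\tau>\log_2(2/\varepsilon)$ and accuracy $\varepsilon/2$ then gives $\varphi(M)\le(1+\varepsilon)\varphi^*$ under any constraints.
\end{rem}

\begin{rem}[Choice of loss]
The Huber loss, Tukey's biweight, and the capped losses $\min\{|t|,1\}$ and $\min\{t^2,1\}$ are admissible. A rational threshold other than $1$ is obtained by scaling $\Sigma$ and $J$.
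\end{rem}

\begin{rem}[Leaving the diagonal free]
In factor analysis, the diagonal of $S$ is not penalized. Theorem~\ref{thm:main} remains true if the sum in \eqref{eq:phi} is restricted to $i\ne j$. For $i\in H$, one replaces $\Sigma_{i,i}$ by $B(v_i,v_i)$ in \eqref{eq:A}. In Section~\ref{sec:proof}, one omits the diagonal term from $c_j$ and sets $e_{i,i}=f_{i,i}=0$. The rest of the proof is unchanged.
\end{rem}

\section{Applications and limits}\label{sec:appl}

\subsection{Application to covariance and correlation matrices}

For problem \eqref{eq:psd}, the guarantee is purely multiplicative.

\begin{cor}\label{cor:psd}
Fix a rational $q\ge0$. For every $\Sigma\in\mathbb S^n$ with rational entries of at most $\tau$ bits and every $\varepsilon\in(0,1]$, one can solve \eqref{eq:psd} within a factor $1+\varepsilon$, with probability at least $3/4$, in time $2^{(k/\varepsilon)^{O(1)}}n^{O(k^2)}\tau^{O(1)}$. The same holds if $MM^T$ is required to have unit diagonal.
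\end{cor}

\begin{proof}
Take $J=I$, and let $K_i$ be $\R^k$ or the unit sphere. Remark~\ref{rem:additive} covers $q=0$, so let $q>0$. Gaussian elimination decides whether $\Sigma=MM^T$ for a feasible $M$, and finds $M$ in that case.

Otherwise, $\Sigma$ has a negative eigenvalue, or has rank larger than $k$, or violates the diagonal constraint. Its nonzero eigenvalues have modulus at least $2^{-(n\tau)^{O(1)}}$, since after clearing denominators their product is a nonzero integer. By Weyl's inequalities in the first two cases, and directly in the third, $MM^T-\Sigma$ has an entry of modulus at least $2^{-(n\tau)^{O(1)}}$ for every feasible $M$. Hence $\varphi^*\ge2^{-(n\tau)^{O(1)}}$. Apply Theorem~\ref{thm:main} with accuracy $\varepsilon/2$, after increasing $\tau$ until the additive term is below $\varepsilon/2$ times this lower bound.
\end{proof}

Other restrictions on the loadings are covered by \eqref{eq:guarantee}. The choice $K_i=[0,\infty)^k$ gives nonnegative loadings. When $\Sigma_{i,i}\ge0$, the choice $K_i=\{x:\|x\|^2\le\Sigma_{i,i}\}$ keeps the residual variances nonnegative.

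One can also allow dense noise by minimizing
\[
\tfrac12\|\Sigma-MM^T-S\|_F^2+\rho\sum_{i,j}|S_{i,j}|
\]
over $M$ and $S$, for a rational $\rho>0$. This is the positive semidefinite version of the objective in \cite{RW}. Minimizing over $S$ leaves a Huber loss, to which the quasi-polynomial case of Theorem~\ref{thm:main} applies.

\subsection{Application to rectangular matrices and to distances}

To encode \eqref{eq:rect}, work in $\R^{2k}$ with
\[
\Sigma=\begin{pmatrix}0&C\\C^T&0\end{pmatrix},\qquad J=\begin{pmatrix}0&I\\I&0\end{pmatrix}.
\]
Take $K_i=\R^k\times\{0\}$ for the first $n_1$ indices and $K_i=\{0\}\times\R^k$ for the others. Then $\varphi$ is twice the objective of \eqref{eq:rect}. For $q=0$, this removes $\varepsilon$ from the exponent of $n$ in the result of \cite{CA}. Restricting the sets $K_i$ further gives \eqref{eq:guarantee} for nonnegative matrix factorization.

Similarly, represent a point $\xi\in\R^d$ by $x=(\xi,\|\xi\|^2,1)\in\R^{d+2}$. These vectors form a closed semialgebraic set, on which $\|\xi-\xi'\|^2$ is a symmetric bilinear form in $x$ and $x'$. Theorem~\ref{thm:main} therefore applies to fitting squared Euclidean distances in a fixed dimension. With $q=0$, it approximates the least number of entries that must be corrected to make a table of distances realizable in $\R^d$.

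\subsection{A limit on the dependence on the accuracy}

\begin{prop}
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized algorithm solves \eqref{eq:psd} with $k=q=1$ within a factor $1+\varepsilon$ in time polynomial in $n$ and $1/\varepsilon$, even for symmetric matrices with entries $\pm1$.
\end{prop}

\begin{proof}
Let $\|\cdot\|_1$ be the entrywise $1$-norm. For $C\in\{\pm1\}^{n_1\times n_2}$, Gillis and Vavasis \cite{GV} prove that $c^*:=\min_{x,y}\|C-xy^T\|_1$ is attained at sign vectors and is NP-hard to compute. Form $\tilde C$ by replacing each entry of $C$ by a constant $2$-by-$2$ block. Let $\sigma\in\{\pm1\}^{2n_1}$ and $\sigma'\in\{\pm1\}^{2n_2}$ have alternating signs, and put
\[
\Sigma:=\begin{pmatrix}-\sigma\sigma^T&\tilde C\\ \tilde C^T&-\sigma'\sigma'^T\end{pmatrix}.
\]
Split the column $M$ into $x$ and $y$ accordingly. Then
\[
\|xx^T+\sigma\sigma^T\|_1\ge\sum_{i,j}\sigma_i\sigma_j(x_ix_j+\sigma_i\sigma_j)=(\sigma^Tx)^2+4n_1^2,
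\]
and similarly for $y$. Also $\|\tilde C-xy^T\|_1\ge4c^*$. The optimum is thus at least $4n_1^2+4n_2^2+8c^*$, and equality is reached by repeating each entry of optimal sign vectors for $C$ twice. This optimum is an integer not larger than $n^2$, so accuracy $\varepsilon=1/(4n^2)$ determines $c^*$.
\end{proof}

\section{Proof of the approximation guarantee}\label{sec:proof}

The proof has two parts. In Lemmas~\ref{lem:product}--\ref{lem:bounded}, we construct trust regions that contain a nearly optimal solution, and on which $\varphi$ is close to a constant plus an average of bounded terms. In Lemmas~\ref{lem:sampling}--\ref{lem:compute}, we minimize that average up to a small additive error.

Throughout, we set $R:=h\kappa/\varepsilon$ and
\[
\eta:=\frac1{\lceil14/\varepsilon\rceil},\qquad \Gamma:=1+h+4k^p,\qquad E:=11\cdot8^p\,\Gamma^2,\qquad \lambda:=\frac\eta\Gamma,\qquad\delta:=\frac\eta{n^2}.
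\]
Until the final proof, a rational number $V>0$ with at most $2^{R^{O(1)}}(\tau+\log n)$ bits is fixed, and $\mu$ is replaced by $\mu/V$.

We use two results from real algebraic geometry. In both, the input involves at most $D_1$ polynomials of degree at most $D_2$ in $v$ variables, with $D_1,D_2\ge2$ and integer coefficients of at most $\tau'$ bits.
\begin{itemize}
\item[(Q)] A first-order formula of length $D_1^{O(1)}$ in the signs of these polynomials, with a bounded number of quantifier alternations, can be converted into an equivalent quantifier-free formula in time $(D_1D_2)^{v^{O(1)}}\tau'^{O(1)}$. The result has length and degree $(D_1D_2)^{v^{O(1)}}$, and coefficients of $\tau'D_2^{v^{O(1)}}$ bits \cite[Chapter~14]{BPR}.
\item[(S)] The polynomials realize at most $(D_1D_2)^{O(v)}$ sign vectors on $\R^v$, and this bound also holds for real coefficients. One can list these sign vectors, with a point realizing each, in time $(D_1D_2)^{O(v)}\tau'^{O(1)}$. Each point has a real algebraic representation of degree $D_2^{O(v)}$ and bit size $\tau'D_2^{O(v)}$ \cite[Chapters~7 and~13]{BPR}.
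\end{itemize}

We first collect the properties of the loss.

\begin{lem}\label{lem:loss}
The function $\mu$ is lower semicontinuous. For all real $t_1,\dots,t_d,r,t$ and all $\gamma\in(0,1]$,
\begin{align}
\mu(t_1+\dots+t_d)&\le d^p\max_l\mu(t_l),\label{eq:tri}\\
|\mu(r+t)-\mu(r)|&\le\gamma\mu(r)+(2^{p+1}/\gamma)^p\mu(t).\label{eq:pert}
\end{align}
\end{lem}

\begin{proof}
For $a\ge1$ we have $\mu(t)\le\mu(at)\le a^p\mu(t)$. Hence $\mu$ is continuous away from zero, and it is minimal at zero. Inequality \eqref{eq:tri} follows from $|t_1+\dots+t_d|\le d\max_l|t_l|$.

Put $\gamma':=2^{-p}\gamma$. If $|t|\le\gamma'|r|$, then $\mu(r+t)$ lies between $(1-\gamma')^p\mu(r)\ge(1-\gamma)\mu(r)$ and $(1+\gamma')^p\mu(r)\le(1+\gamma)\mu(r)$. Otherwise $|r|$ and $|r+t|$ are at most $2|t|/\gamma'$, so $\mu(r)$ and $\mu(r+t)$ both lie in $[0,(2/\gamma')^p\mu(t)]$.
\end{proof}

The next lemma holds for every frame, whether or not it is a good guess. It bounds the effect of changing two rows at once by a product.

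\begin{lem}\label{lem:product}
For every frame, the functions $A_i$ are lower semicontinuous. For all $i,j\in[n]$ and $x,x',y,y'\in\R^k$,
\begin{equation}\label{eq:product}
\mu\big(B(x,y)-B(x',y')\big)\le4^p\big(A_i(x)+A_i(x')\big)\big(A_j(y)+A_j(y')\big).
\end{equation}
\end{lem}

\begin{proof}
For $t\ge0$, the set $\{P\le t\}$ is the intersection over $x$ of the closed sets $\{y:\mu(B(x,y))\le tN(x)\}$. Thus $P$ is lower semicontinuous, and so is $A_i$.

For \eqref{eq:product}, we may assume that the right-hand side is finite. Writing
\[
B(x-x',v_l)=\big(B(x,v_l)-\Sigma_{i,l}\big)-\big(B(x',v_l)-\Sigma_{i,l}\big)
\]
and using \eqref{eq:tri}, we get $N(x-x')\le2^p(A_i(x)+A_i(x'))$. Consequently,
\[
\mu\big(B(x-x',y)\big)\le N(x-x')P(y)\le2^p\big(A_i(x)+A_i(x')\big)A_j(y).
\]
In the same way, $\mu(B(y-y',x'))\le2^p(A_j(y)+A_j(y'))A_i(x')$. Since $B(x,y)-B(x',y')=B(x-x',y)+B(y-y',x')$, another use of \eqref{eq:tri} concludes the proof.
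\end{proof}

\begin{lem}\label{lem:frame}
Let $U$ be a feasible matrix with rows $u_i$ and $\varphi(U)\le1$. Then there is a frame $\theta^*$ for which $\sum_iA_i(u_i)\le\Gamma$.
\end{lem}

\begin{proof}
Put $c_j:=\frac1n+\sum_i\mu(B(u_i,u_j)-\Sigma_{i,j})$, so that $\sum_jc_j\le2$ and $1\le nc_j\le n+1$. We take $v_l:=u_l$ and $\omega_l:=1/c_l$ for $l\in H$. It suffices to find $H$ with $|H|\le h$ such that
\begin{equation}\label{eq:pivot}
\mu\big(B(x,u_j)\big)\le2k^pc_j\,N(x)\qquad\text{for all }x\in\R^k,\ j\in[n].
\end{equation}
Indeed, \eqref{eq:pivot} gives $\sum_iP(u_i)\le4k^p$, and each $l\in H$ contributes at most $\omega_lc_l=1$ to $\sum_iA_i(u_i)$ through the last term of \eqref{eq:A}. If $U=0$, any one-element set $H$ works. We assume $U\ne0$.

\noindent\textbf{Case 1: $\mu$ is a multiple of $|t|^q$.} Among the sets $H$ for which $(u_l)_{l\in H}$ is a basis of the span of the rows, choose one that maximizes
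\[
|\det(u_l)_{l\in H}|^q\Big/\prod_{l\in H}c_l .
\]
The determinant is taken in fixed coordinates on that span. Write $u_j=\sum_{l\in H}\alpha_lu_l$. If $\alpha_l\ne0$, replacing $l$ by $j$ gives a basis and multiplies the modulus of the determinant by $|\alpha_l|$. By maximality, $|\alpha_l|^q\le c_j/c_l$. Therefore
\[
\mu\big(B(x,u_j)\big)\le k^p\max_{l\in H}|\alpha_l|^q\mu\big(B(x,u_l)\big)\le k^pc_jN(x).
\]

\noindent\textbf{Case 2: $\mu$ is arbitrary.} Group the indices according to $\lfloor\log_2(nc_j)\rfloor$. There are at most $\log_2(4n)$ groups. In each group, select rows that form a basis of the span of that group and whose determinant has the largest modulus. Let $H$ contain all the selected indices. By the same exchange argument, each $u_j$ is a combination of the at most $k$ selected rows $u_l$ of its group, with coefficients in $[-1,1]$. These rows satisfy $\mu(B(x,u_l))\le c_lN(x)\le2c_jN(x)$. Now \eqref{eq:pivot} follows from \eqref{eq:tri} and the monotonicity of $\mu$.
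\end{proof}

We can now define profiles and trust regions. For a nonempty closed set $K\subset\R^k$, let $\sel K$ be the point $x\in K$ for which $(\|x\|^2,x_1,\dots,x_k)$ is lexicographically smallest. Consider a frame $\theta$ such that $\inf_{K_i}A_i<\infty$ for all $i$. Since $A_i\ge1/n$ is lower semicontinuous, we may define
\[
z_i:=\sel\Big\{x\in K_i:A_i(x)\le2\inf_{K_i}A_i\Big\},\qquad a_i:=A_i(z_i),\qquad e_{i,j}:=\mu\big(B(z_i,z_j)-\Sigma_{i,j}\big).
\]
Let $\bar a_i$ and $\bar e_{i,j}$ be these numbers rounded up to multiples of $\delta$. We call $\theta$ \emph{regular} if
\[
\sum_i\bar a_i+\sum_{i,j}\bar e_{i,j}\le E,
\]
and we then call $(\bar a,\bar e)$ its \emph{profile}. The algorithm considers only regular frames. We set
\begin{equation}\label{eq:weights}
w_i:=\frac{17\cdot8^p}{\lambda^2}\Big(\bar a_i+\sum_j\bar e_{i,j}\Big),\qquad W:=\sum_iw_i,\qquad\pi_i:=\frac{w_i}W,\qquad T_i(\theta):=\{x\in K_i:A_i(x)\le w_i\}.
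\end{equation}
The weights are positive, depend only on the profile, and satisfy $W\le R^{O(1)}$. The trust region $T_i(\theta)$ is closed and contains $z_i$.

\begin{lem}\label{lem:trust}
In the setting of Lemma~\ref{lem:frame}, the frame $\theta^*$ is regular. Moreover, there is a matrix $U^0$ with $\varphi(U^0)\le1+\eta$ whose $i$-th row lies in $T_i(\theta^*)$ for every $i$.
\end{lem}

\begin{proof}
\textbf{Step 1.} We have $a_i\le2A_i(u_i)$, so $\sum_ia_i\le2\Gamma$. By \eqref{eq:tri} and \eqref{eq:product},
\[
\sum_{i,j}e_{i,j}\le2^p\varphi(U)+8^p\Big(\sum_i\big(a_i+A_i(u_i)\big)\Big)^2\le10\cdot8^p\,\Gamma^2 .
\]
Rounding adds at most $(n+n^2)\delta\le2$. As $2\Gamma+2\le8^p\Gamma^2$, the frame is regular.

\noindent\textbf{Step 2.} For a feasible $X$ with rows $x_j$, let $\Psi(X):=\varphi(X)+\lambda\sum_jA_j(x_j)$. Then $\Psi(U)\le1+\eta$. Suppose that $\Psi(X)\le1+\eta$ and that $A_i(x_i)>w_i$ for some $i$. We claim that replacing $x_i$ by $z_i$ decreases $\Psi$.

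Before the replacement, the terms of $\Psi$ that involve row $i$ add up to more than $\lambda w_i$. For $j\neq i$, inequalities \eqref{eq:tri} and \eqref{eq:product} give
\[
\mu\big(B(z_i,x_j)-\Sigma_{i,j}\big)\le2^pe_{i,j}+2\cdot8^p\,a_i\big(A_j(x_j)+a_j\big).
\]
Also $\sum_j(A_j(x_j)+a_j)\le2/\lambda+2\Gamma\le4/\lambda$. After the replacement, the terms that involve row $i$, including the diagonal term $e_{i,i}$, therefore add up to at most
\[
\lambda a_i+2^{p+1}\sum_je_{i,j}+\frac{16\cdot8^p}\lambda\,a_i\le\lambda w_i .
\]
This proves the claim. Starting from $U$, we make this replacement, one row at a time, for every row outside its trust region. The resulting matrix $U^0$ satisfies $\varphi(U^0)\le\Psi(U^0)\le1+\eta$.
\end{proof}

From now on, we fix $H$ and a profile, and we let $\Theta$ be the set of frames on $H$ with this profile. Put
\[
b:=\big\lceil4^{p+1}(2^{p+1}E/\eta)^pW^2\big\rceil\le R^{O(1)} .
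\]
We define $f_{i,j}(x,x')$ by truncating the number
\[
\frac{\mu\big(B(x,x')-\Sigma_{i,j}\big)-\bar e_{i,j}}{\pi_i\pi_j}
\]
to $[-b,b]$ and then rounding it up to a multiple of $\eta$. The function $f_{i,j}$ is lower semicontinuous and takes finitely many values, all in $[-b,b]$. It satisfies $f_{i,j}(x,x')=f_{j,i}(x',x)$. Finally, we set
\[
\Phi(X):=\sum_{i,j}\pi_i\pi_jf_{i,j}(x_i,x_j).
\]
Note that $\Phi$ is the same for all frames in $\Theta$.

\begin{lem}\label{lem:bounded}
If $\theta\in\Theta$ and $x_i\in T_i(\theta)$ for all $i$, then
\[
\Big|\varphi(X)-\sum_{i,j}\bar e_{i,j}-\Phi(X)\Big|\le3\eta .
\]
\end{lem}

\begin{proof}
By \eqref{eq:product}, we have $\mu(B(x_i,x_j)-B(z_i,z_j))\le4^{p+1}w_iw_j$. Inequality \eqref{eq:pert} with $\gamma=\eta/E$ then yields
\[
\big|\mu\big(B(x_i,x_j)-\Sigma_{i,j}\big)-\bar e_{i,j}\big|\le\frac\eta E\,\bar e_{i,j}+\delta+b\,\pi_i\pi_j .
\]
Hence the truncation changes the $(i,j)$ term by at most $\eta\bar e_{i,j}/E+\delta$, and the rounding changes it by at most $\eta\pi_i\pi_j$. Each of these three errors has sum at most $\eta$ over $i,j$.
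\end{proof}

It remains to minimize $\Phi$ over the trust regions. We shall use twice the following standard consequence of counting sign vectors; compare \cite{GJ}.

\begin{lem}\label{lem:sampling}
Let $\zeta_1,\dots,\zeta_s$ be independent and identically distributed in a finite set $\mathcal Z$. Let $\Xi\subset\R^v$, $g:\Xi\times\mathcal Z\to[-b,b]$, and $D\ge2$. Suppose that, for each $\zeta\in\mathcal Z$ and $c\in\R$, the condition $g(\xi,\zeta)\le c$ is determined on $\Xi$ by the signs of at most $D$ real polynomials in $\xi$ of degree at most $D$. Then, with an absolute constant $C_0$,
\[
\E\sup_{\xi\in\Xi}\Big|\frac1s\sum_{l=1}^sg(\xi,\zeta_l)-\E g(\xi,\zeta_1)\Big|\le C_0\,b\sqrt{\frac{v\log(vD)}s}.
\]
\end{lem}

\begin{proof}
Fix $c$. If the sets $\{\zeta:g(\xi,\zeta)\le c\}$, $\xi\in\Xi$, shatter $d$ points, then (S) gives $2^d\le(dD^2)^{O(v)}$. Their Vapnik--Chervonenkis dimension is thus $O(v\log(vD))$. For a class of sets of dimension $d$, the expected largest deviation between empirical and true probabilities is $O(\sqrt{d/s})$ \cite[Theorem~8.3.23]{Ver}. We integrate this bound over $c$, using $g=b-\int_{-b}^b1_{g\le c}\,dc$.
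\end{proof}

We now define the parametrization $M(\theta,y)$. Let $\beta:=\eta/(4b)$. Cut $[n]$ from left to right into intervals $I_1,\dots,I_\ell$, each as long as possible subject to being a singleton or having $\pi$-mass at most $\beta$. Two consecutive intervals have total mass larger than $\beta$, so $\ell\le2/\beta+1$.

For $t\in[\ell]$ and $l\in[s]$, draw independent indices $j_{t,l}$ with law $\pi$, and introduce parameters $y_{t,l}\in\R^k$. Here $s\le R^{O(1)}$ is chosen so that the bound of Lemma~\ref{lem:sampling} is at most $\eta/40$ for $v=k$ and $D=2$. For $i\in I_t$, put
\[
\hat\phi_i(x):=\begin{cases}\|x-y_{t,1}\|^2&\text{if }|I_t|=1,\\[1mm] \frac1s\sum_{l=1}^sf_{i,j_{t,l}}(x,y_{t,l})&\text{otherwise.}\end{cases}
\]
For $\theta\in\Theta$, the rows of $M(\theta,y)$ are
\begin{equation}\label{eq:rule}
m_i(\theta,y):=\sel\ \operatorname*{arg\,min}_{x\in T_i(\theta)}\hat\phi_i(x).
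\end{equation}
The set of minimizers is nonempty and closed in both cases. In particular, $M(\theta,y)$ is feasible for every $\theta\in\Theta$ and every $y$.

We call a first-order formula \emph{short} if it has $R^{O(1)}$ variables, a bounded number of quantifier alternations, length and degree $2^{R^{O(1)}}$, and coefficients of $2^{R^{O(1)}}(\tau+\log n)$ bits. For fixed indices $i,j$ and fixed samples, the graphs of $A_i$, $z_i$, $e_{i,j}$, $f_{i,j}$, and $m_i$, with $\theta$ and $y$ among the variables, are given by short formulas. Indeed, each definition uses $R^{O(1)}$ values of $\mu$, for which we introduce auxiliary variables, and a bounded number of nested optimizations over $\R^k$ or $\R$. No row refers to another row in \eqref{eq:rule}, so the nesting depth does not grow with $\ell$.

By (Q), the function
\[
g\big((\theta,y),(i,j)\big):=f_{i,j}\big(m_i(\theta,y),m_j(\theta,y)\big),
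\]
whose values are multiples of $\eta$, satisfies the hypothesis of Lemma~\ref{lem:sampling} with $v\le R^{O(1)}$ and $D\le2^{R^{O(1)}}$. Choose $s'\le R^{O(1)}$ so that the resulting bound is at most $\eta/40$. Draw $s'$ further independent pairs with law $\pi\otimes\pi$, and let $\hat\Phi(\theta,y)$ be the average of $g$ over these pairs. This is the sampled objective in \eqref{eq:scheme}.

\begin{lem}\label{lem:quality}
In the setting of Lemma~\ref{lem:frame}, suppose that $\theta^*\in\Theta$. With probability at least $7/8$, every minimizer $(\theta,y)$ of $\hat\Phi$ over $\theta\in\Theta$ and all $y$ satisfies $\varphi(M(\theta,y))\le1+11\eta$.
\end{lem}

\begin{proof}
\textbf{Step 1.} Starting from the matrix $U^0$ of Lemma~\ref{lem:trust}, we construct matrices $U^1,\dots,U^\ell$ and parameters $y^*$. Suppose that $U^{t-1}$ has been built from the samples of the first $t-1$ intervals, and denote its rows by $x_j\in T_j(\theta^*)$.

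If $I_t=\{i\}$, set $y^*_{t,l}:=x_i$ for all $l$. Otherwise, set $y^*_{t,l}:=x_{j_{t,l}}$. For $i\in I_t$, the row $x_i':=m_i(\theta^*,y^*)$ depends on $y^*$ only through these vectors. Let $U^t$ be obtained from $U^{t-1}$ by replacing $x_i$ by $x_i'$ for all $i\in I_t$. At the end, $U^\ell=M(\theta^*,y^*)$.

\noindent\textbf{Step 2.} If $I_t$ is a singleton, then $U^t=U^{t-1}$, and we set $Z_i:=0$ for its element $i$. Otherwise, put for $i\in I_t$
\[
\phi_i(x):=\sum_{j=1}^n\pi_jf_{i,j}(x,x_j),\qquad Z_i:=\sup_{x\in\R^k}|\hat\phi_i(x)-\phi_i(x)| .
\]
The indices $j_{t,l}$ are independent of $U^{t-1}$. The condition $f_{i,j}(x,x_j)\le c$ says that $B(x,x_j)$ lies in an interval, so it is determined by the signs of two affine functions of $x$. Lemma~\ref{lem:sampling}, applied conditionally on $U^{t-1}$, gives $\E Z_i\le\eta/40$.

Since $x_i'$ minimizes $\hat\phi_i$ on a set that contains $x_i$, we have $\phi_i(x_i')-\phi_i(x_i)\le2Z_i$. By the symmetry of $f$,
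\begin{align*}
\Phi(U^t)-\Phi(U^{t-1})
&=2\sum_{i\in I_t}\pi_i\big(\phi_i(x_i')-\phi_i(x_i)\big)
+\sum_{i,j\in I_t}\pi_i\pi_j\big(f_{i,j}(x_i',x_j')-2f_{i,j}(x_i',x_j)+f_{i,j}(x_i,x_j)\big)\\
&\le4\sum_{i\in I_t}\pi_iZ_i+4b\beta\sum_{i\in I_t}\pi_i .
\end{align*}
We sum over $t$. The nonnegative variable $4\sum_i\pi_iZ_i$ has mean at most $\eta/10$, and $4b\beta=\eta$. By Markov's inequality, with probability at least $9/10$,
\begin{equation}\label{eq:event1}
\Phi\big(M(\theta^*,y^*)\big)\le\Phi(U^0)+2\eta .
\end{equation}

\noindent\textbf{Step 3.} Conditionally on all the indices $j_{t,l}$, the choice of $s'$ and Markov's inequality show that, with probability at least $39/40$,
\begin{equation}\label{eq:event2}
\sup_{\theta\in\Theta,\,y}\big|\hat\Phi(\theta,y)-\Phi\big(M(\theta,y)\big)\big|\le\eta .
\end{equation}
Thus \eqref{eq:event1} and \eqref{eq:event2} hold together with probability at least $7/8$. A minimizer $(\theta,y)$ of $\hat\Phi$ then satisfies $\Phi(M(\theta,y))\le\Phi(U^0)+4\eta$. We apply Lemma~\ref{lem:bounded} to $M(\theta,y)$ with the frame $\theta$, and to $U^0$ with the frame $\theta^*$. As the two frames have the same profile,
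\[
\varphi\big(M(\theta,y)\big)\le\varphi(U^0)+10\eta\le1+11\eta .\qedhere
\]
\end{proof}

We say that a matrix $M$ is \emph{accepted} if the $n^2$ terms of $\varphi(M)$, each rounded up to a multiple of $\delta$, have sum at most $1+12\eta$. Every $M$ with $\varphi(M)\le1+11\eta$ is accepted, and every accepted $M$ has $\varphi(M)\le1+12\eta$.

\begin{lem}\label{lem:compute}
In time $2^{R^{O(1)}}n^{O(hk)}\tau^{O(1)}$, one can list all sets $H$ and all profiles, compute for each of them the matrix $M(\theta,y)$ at a minimizer of $\hat\Phi$, and decide whether it is accepted.
\end{lem}

\begin{proof}
\textbf{Step 1.} There are at most $(n+1)^h$ sets $H$. For each of them, a frame has at most $h(k+1)$ real coordinates. Its regularity and its profile are determined by the conditions
\[
\text{``$z_i$ exists and $a_i\le c$''},\qquad\text{``$z_i,z_j$ exist and $e_{i,j}\le c$''},
\]
where $c$ runs over the multiples of $\delta$ in $[0,E]$. These are $n^4R^{O(1)}$ short formulas. Applying (Q) to each of them separately, and adding the coordinates $\omega_l$, we obtain a family $\mathcal P$ of $n^42^{R^{O(1)}}$ polynomials in $\theta$ of degree $2^{R^{O(1)}}$. By (S), we list their sign vectors, and hence the profiles, within the stated time. Each set $\Theta$ is described by a known list of these sign vectors.

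\noindent\textbf{Step 2.} Fix a profile and draw the samples. The values of $\hat\Phi$ are among the $R^{O(1)}$ multiples of $\eta/s'$ in $[-b,b]$. For each such value $c$, the formula
\[
\exists y:\ \hat\Phi(\theta,y)\le c
\]
is short, because it involves only $2s'$ rows. We eliminate its quantifiers by (Q) and add the resulting polynomials in $\theta$ to $\mathcal P$. A second use of (S), still in at most $h(k+1)$ variables, finds the least $c$ attained with $\theta\in\Theta$, together with an algebraic frame $\theta$ that attains it. Since $y$ is eliminated before $\mathcal P$ is used, the exponent of $n$ does not depend on the dimension of $y$.

\noindent\textbf{Step 3.} By the bounds in (S), this frame is itself defined by a short formula. Applying (Q) and (S) gives an algebraic $y$ with $\hat\Phi(\theta,y)=c$, again defined by a short formula. In the same way, we compute each row \eqref{eq:rule} separately. We then compare each term of $\varphi(M(\theta,y))$ with the multiples of $\delta$ in $[0,2]$, which decides acceptance.
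\end{proof}

We now return to the original scale of $\mu$ and combine the lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By (S), every $K_i$ contains a point of norm at most $2^{\tau\kappa^{O(k)}}$. Together with \eqref{eq:growth}, this gives a computable bound $\varphi^*<V_{\max}$ with $V_{\max}\le n^22^{\tau\kappa^{O(k)}}$.

We run through the values $V=2^{-\tau-1}(1+\eta)^t$, $t=0,1,\dots$, up to the first one that exceeds $V_{\max}$. Their number and their bit sizes are at most $2^{R^{O(1)}}(\tau+\log n)$. For each $V$, we carry out the computation of Lemma~\ref{lem:compute} with the loss $\mu/V$, and we return the first accepted matrix. This takes time \eqref{eq:time}.

Let $V^*$ be the first value of the sequence that exceeds $\varphi^*$. Then
\[
V^*\le\max\big\{2^{-\tau-1},(1+\eta)\varphi^*\big\},
\]
and some feasible $U$ has $\varphi(U)\le V^*$. For $V=V^*$, Lemmas~\ref{lem:frame} and~\ref{lem:trust} show that one of the listed sets $\Theta$ contains the frame $\theta^*$. By Lemma~\ref{lem:quality}, the matrix computed for this set is accepted with probability at least $7/8$. The margin over $3/4$ allows the samples to be drawn with a bounded number of random bits.

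Hence, with probability at least $3/4$, the algorithm stops at some $V\le V^*$. Its output is feasible, and since $\eta\le\varepsilon/14$,
\[
\varphi(M)\le(1+12\eta)V^*\le(1+14\eta)\varphi^*+2^{-\tau}\le(1+\varepsilon)\varphi^*+2^{-\tau}.\qedhere
\]
\end{proof}

\end{document}
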